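\documentclass[sigplan,10pt,nonacm,screen]{acmart}
\usepackage{amsmath,mathtools,enumitem,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algblockdefx[TASK]{Task}{EndTask}[1]{#1}{\textbf{end task}}
\newcommand{\alg}{\textsc{GateLock}\xspace}
\newcommand{\one}{\textsc{PhaseLock}\xspace}
\newcommand{\win}{\mathsf{win}}
\newcommand{\await}{\mathsf{await}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\Try}{\textsc{Try}}
\newcommand{\Rel}{\textsc{Release}}
\newcommand{\Enter}{\textsc{Enter}}
\newcommand{\Body}{\textsc{Body}}
\newcommand{\var}[1]{\mathit{#1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Wait-Free Locks Need Not Fear Distant Contention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On one helpable lock, a call can be charged for its seniors alone. Che's
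\textsc{SeniorLock} takes $O((\beta+1)(T+1))$ steps, where $\beta$ counts
the earlier calls still active and $T$ bounds an idempotent critical
section. When calls take several locks, delay can also arrive through a
chain of conflicts from locks that the caller never asked for.

We show that a call can be protected from both later arrivals and distant
contention. Suppose each call names at most $L$ of $M$ locks at invocation,
and let $\beta$ be the largest number of seniors it finds on one of its own
locks. For all fixed $L$ and $\varepsilon>0$, our deterministic algorithm
\alg finishes the call in
$O((\beta+1)^{1+\varepsilon}(T+\log^*\min\{M,N\}))$ of its own
shared-memory steps, under every schedule of $N$ processes. The exponent of
$\beta$ cannot be lowered below one.

For a single lock we obtain Che's exact bound without his atomic minimum
instruction, at the price of more memory. Both algorithms use only reads,
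writes, fetch-and-add and compare-and-swap. Like \textsc{SeniorLock}, they
assume nonwrapping counters and freshly allocated records.
\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

A stalled lock holder need not stall anyone else. If its critical section
is an idempotent thunk, a waiting process can finish it
\cite{TSP,Barnes,BBW}. Che recently bounded the cost of this help on one
lock \cite{Che}. A call that finds $\beta$ earlier calls active when it
takes its ticket returns within $O((\beta+1)(T+1))$ of its own steps,
however many calls follow. He names this guarantee \emph{retrospective
wait-freedom}. His algorithm uses an atomic minimum instruction and excludes
calls that take more than one lock.

Fine-grained programs do take several locks, and this creates a second
source of delay. A call helps a neighbor, the neighbor is blocked on another
lock, and the chain continues through calls that share nothing with the
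first. Earlier deterministic constructions cut the chain at distance
$O(\log^*N)$, so contention anywhere within that radius can enter the bound
\cite{AD,AMTT}. The randomized algorithm of Ben-David and Blelloch acquires
$L$ locks in $O(\kappa^3L^3T)$ expected steps, where $\kappa$ bounds the
contention on every lock and the scheduler is oblivious \cite{BB}.

Can a deterministic call pay only for the earlier calls on its own locks,
and pay nearly linearly for them?

It can, for any fixed bound $L$ on the size of a lock set. In \alg a call
names its locks at invocation and takes a ticket on each. Let $\beta$ be the
largest number of seniors it finds on any of them. For $L\ge2$, the call
returns within
\begin{equation}\label{eq:main}
\begin{split}
 &(\beta+1)\,(L\lg\beta)^{O(\lg\lg\beta)}\\
 &\qquad\cdot\bigl(T+L^{O(\lg\lg L)}+\log^*\mu\bigr)
\end{split}
\end{equation}
of its own steps under every schedule. Here $\lg x=\max\{1,\log_2x\}$, and
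$\mu$ is the smaller of the number of locks and the number of processes.
Calls invoked after its last ticket step do not enter the bound. Neither
does the contention on any other lock, even one requested by a direct
neighbor. For fixed $L$, the dependence on $\beta$ is $\beta^{1+o(1)}$. To
our knowledge, no earlier deterministic wait-free algorithm for several
locks has a bound whose only contention parameter is local to the caller's
own locks.

The main tool is an \emph{arbiter}: a try-lock that may fail only by naming
a conflicting winner. Two arbiters for $q$ contenders per lock combine into
one for $q^2$ contenders, at a cost factor of $O(L^2q\log q)$. The recursion
therefore has doubly logarithmic depth, and we lose a power of $L$ only once
per level.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item We extend retrospective wait-freedom to lock sets and present \alg,
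which achieves~\eqref{eq:main} with fetch-and-add and compare-and-swap
(Sections~\ref{sec:model}--\ref{sec:progress},
Theorem~\ref{thm:main}).
\item We derive a fine-grained universal construction with the same bound,
for operations that declare at most $L$ components and are packaged as
idempotent thunks (Section~\ref{sec:universal}).
\item For one lock, \one takes $O(\beta+1)$ management steps and
$O((\beta+1)(T+1))$ steps in total. These are the bounds of \cite{Che}, with
the minimum instruction replaced by fetch-and-add and $O(N)$ resident words
(Section~\ref{sec:single}, Theorem~\ref{thm:single}).
\end{enumerate}
A round-robin schedule shows that $\Omega((\beta+1)T)$ steps are necessary
when thunks really take $\Theta(T)$ steps (Proposition~\ref{prop:lower}).

\section{Model and multi-lock semantics}\label{sec:model}

\paragraph{Shared memory.}
There are $N$ asynchronous processes and $M$ locks, and $\mu=\min\{M,N\}$.
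Each process has at most one call in progress and may stop forever. A
\emph{step} is one read, write, compare-and-swap (CAS) or fetch-and-add
(FAA) on a word. We use FAA only to add $1$ or $-1$. A word holds a constant
number of pointers and counters, and counters do not wrap. Records are
allocated fresh and are never reused. Local computation is free. We take
$\log^*$ to be at least one.

\paragraph{Descriptors and thunks.}
A call $\mathsf{Lock}(D)$ has a fresh descriptor $D$. It contains a nonempty
set $S_D$ of at most $L$ locks, a thunk, a result field, and a flag
$D.\var{done}$ that is initially false. The bound $L$ is known to the
algorithm. Two calls \emph{conflict} if their lock sets intersect.

We adopt the thunk contract of \cite{BB,BBW,Che}. The \emph{logical
interval} of $D$ starts at the first step of any run of its thunk and ends
with the first finished run. All runs together are equivalent to one run
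inside this interval, and later steps have no effect. The flag is set only
after a run has finished and the result has been recorded. A call
$D.\run()$ takes at most $T$ steps, regardless of other helpers, and returns
only when the flag is set. Steps outside such calls are \emph{management
steps}.

\begin{definition}[Helpable multi-lock]\label{def:lock}
$\mathsf{Lock}(D)$ returns only when $D$ is done, and the logical interval
of $D$ lies within the call. Conflicting calls have disjoint logical
intervals.
\end{definition}

\paragraph{Local seniority.}
After initializing its descriptor, a call begins with one FAA on each of its
locks. We call these its \emph{ticket steps}.

\begin{definition}[Seniority]
A call $E$ is a \emph{senior} of $D$ on $\ell\in S_D$ if $E$ took its ticket
step on $\ell$ before $D$ did and is still active at $D$'s ticket step on
$\ell$. The \emph{seniority} $\beta_D$ is the maximum, over $\ell\in S_D$,
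of the number of seniors of $D$ on $\ell$.
\end{definition}

For one lock this is the seniority of \cite{Che}. In general $\beta_D$ is
fixed at $D$'s last ticket step, and it is smaller than the largest point
contention on a lock of $S_D$ during the call. All our bounds count the
steps of the invoking process, including those spent helping.

\section{From waiting chains to gates}\label{sec:design}

\paragraph{Ticket order builds chains.}
Let $D_i$ request locks $\{i,i+1\}$ for $i=1,\dots,n$. The calls take their
tickets in this order and then pause. If every lock is served in ticket
order and only $D_n$ resumes, it must run all $n$ thunks, although
$\beta_{D_n}=1$. A local bound therefore requires overtaking.

\paragraph{A tournament branches too often.}
Give each lock $2^h$ numbered \emph{ports}, one per contender, and resolve
one bit of the port number at a time. At each level a call may have to help
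$L$ opponents through all remaining levels before it proceeds itself. The
resulting estimate is $(L+1)^h$, a polynomial in the contention $2^h$ whose
degree grows with $L$.

\paragraph{Resolving half the bits at once.}
We instead split each lock into $2^{h/2}$ sublocks according to the first
half of the port number. A request first wins all of its sublocks. It then
competes for the original locks, with its sublock names as its new ports.
Both stages have only $2^{h/2}$ ports. This halving of bit strings is
reminiscent of van Emde Boas trees \cite{vEB}.

A request that loses the first stage helps the winner through the second.
If that winner prevails, the request may fail, because it has found a
conflicting winner. Otherwise the winner gives up its sublocks and the
request retries.

\paragraph{A toll limits retries.}
Newcomers could cause retries forever. Making each newcomer help every
waiter would square the cost of a level. We make it help just one waiter per
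lock. The waiter is chosen with the permutations that Anderson and Woll
devised for the Write-All problem \cite{AW}, which spread the helpers well
enough that only $O(q\log q)$ newcomers pass a waiter on a lock with $q$
ports. A \emph{gate} combines this toll with the retry loop.

\section{The \alg algorithm}\label{sec:algorithm}

\subsection{Threads and tasks}

We write most of the algorithm as blocking code for sequential
\emph{threads}, one per call, and then let processes execute that code for
one another. Threads communicate through \emph{cells}. A cell holds a value
and a stamp that increases by one at every change. Besides allocating and
reading immutable records, a thread has five instructions.
\begin{itemize}[leftmargin=1.5em]
\item It can \emph{read} a cell.
\item It can \emph{update} a cell that the current task has read. The update
takes effect only if the stamp is unchanged since that read, and it returns
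nothing. A \emph{write} is a read followed by an update. We use writes only
on cells that no other thread can change in between.
\item It can execute a block as a fresh \emph{task} $K$. The block may use
the name $K$. A \textbf{return} inside the block ends the task and gives its
value.
\item $\await(K)$ blocks until task $K$ has ended and yields its value.
\item $\run(D)$ executes $D.\run()$.
\end{itemize}
The \emph{weight} of a piece of code in an execution is the number of
instructions it reaches, plus the weights of all tasks it creates or awaits,
counted recursively and with repetition. Records cost one unit per word. The
\emph{run count} is defined in the same way but counts only $\run$
instructions.

A process \emph{drives} a task by replaying it from the start against a
shared log. Where the task would wait, the process drives the awaited task.
This is the logging technique of \cite{BBW}, applied to nested tasks.

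\begin{lemma}[Replay]\label{lem:replay}
Tasks can be implemented from reads, writes and CAS so that the following
hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every finite execution induces an execution of the threads with the
same cell contents. Each instruction is placed after some driver reaches it
and before any driver leaves it.
\item An instruction $\run(D)$ spans the time from the first call of
$D.\run()$ made for it to the first return from such a call.
\item A driver of a task of weight at most $w$ and run count at most $\rho$
takes $O(w+1)$ management steps and calls $\run()$ at most $\rho$ times.
\end{enumerate}
This remains true if processes also change cells directly by CAS, provided
that they increment the stamp.
\end{lemma}

Appendix~\ref{app:replay} contains the proof. From now on we reason about
threads, and we bound steps by bounding weights.

\subsection{Arbiters and gates}

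An arbiter of \emph{height} $h$ has its own set of locks, each with ports
$\{0,1\}^h$. A \emph{request} $X$ is a record with a set $S_X$ of at most
$L$ locks, a port $p_X(\ell)$ for each $\ell\in S_X$, and an identifier in
$[n]$. A thread calls $\Try(X)$ once. The call either returns $\win$ or
\emph{fails} and returns another request. After a win, the thread may call
$\Rel(X)$.

The request is \emph{open} from the invocation of $\Try$ until $\Try$ fails
or $\Rel$ returns. It \emph{holds} from the winning response until $\Rel$ is
invoked. Use is \emph{legal} if requests that are open simultaneously have
distinct identifiers and use distinct ports on every common lock. A
\emph{uniform} arbiter ignores identifiers but requires each request to use
the same port on all its locks.

\begin{definition}[Arbiter]\label{def:arbiter}
Under legal use, an arbiter satisfies:
\begin{enumerate}[label=(A\arabic*),leftmargin=2.7em]
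\item Conflicting requests never hold at the same time.
\item If $\Try(X)$ returns $Y$, then $Y\ne X$ conflicts with $X$, $Y$ is
open at some moment during $\Try(X)$, and $\Try(Y)$ never fails.
\end{enumerate}
Its weight is the maximum weight of $\Try(X)$ and $\Rel(X)$ together, taken
to be at least $L$.
\end{definition}

A request derived from $X$ inherits the identifier of $X$ and points back to
$X$. When an arbiter returns a request obtained from one of its components,
it follows these pointers back to its own request. Every component is a
private instance, and all pointer and color cells start at $\bot$.

\paragraph{Gates.}
A gate consists of an arbiter $A$ of height $b\ge1$ and a procedure $\Body$
(Algorithm~\ref{alg:gate}). It runs $\Body(X)$ while a copy of $X$ holds
$A$. If the body returns $\win$, the copy keeps holding until
$\textsc{Leave}(X)$. A body never returns $\mathsf{blocked}(\cdot)$. Open
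requests and legal use are defined as for arbiters, with $\Enter$ and
\textsc{Leave} in place of $\Try$ and $\Rel$, and with any response other
than $\win$ closing the request.

Each port of each lock has a cell $\var{Post}$ and a counter cell
$\var{Turn}$, initially zero. Port $i$ scans the counters in a fixed order
$\pi_i$. Given a total order $\prec$, call $j$ a \emph{record} of $\pi$ if
every element before $j$ in $\pi$ is $\prec j$.

\begin{lemma}[Anderson and Woll \cite{AW}]\label{lem:perm}
For $q=2^b\ge2$ there are $q$ permutations of $q$ elements that have at most
$4bq$ records in total with respect to every total order.
\end{lemma}

Appendix~\ref{app:comb} proves this form of their result.

\begin{algorithm}[t]
\caption{A gate with arbiter $A$ and procedure \textsc{Body}.}
\label{alg:gate}
\small
\begin{algorithmic}[1]
\Procedure{Pay}{$\ell,i$}
 \State read every $\var{Turn}[\ell][j]$, in the order $\pi_i$
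 \State $v\gets$ least value read;\ \ $j\gets$ first port that gave $v$
 \State $K\gets\var{Post}[\ell][j]$;\ \ \textbf{if} $K\ne\bot$ \textbf{then} $\await(K)$
 \State update $\var{Turn}[\ell][j]$ to $v+1$
\EndProcedure
\Procedure{Enter}{$X$}
 \State \textbf{for} $\ell\in S_X$ \textbf{do} \Call{Pay}{$\ell,p_X(\ell)$}
 \Task{\textbf{return task} $K$} \Comment{the loop task}
  \State \textbf{for} $\ell\in S_X$ \textbf{do} write $K$ to $\var{Post}[\ell][p_X(\ell)]$
  \Loop
   \Task{$r\gets$ \textbf{task} $a$} \Comment{an attempt}
    \State $X'\gets$ a copy of $X$ with tag $a$
    \State $y\gets A.\Try(X')$
    \State \textbf{if} $y\ne\win$ \textbf{then return} $\mathsf{blocked}(y)$
    \State $z\gets\Body(X)$
    \State \textbf{if} $z\ne\win$ \textbf{then} $A.\Rel(X')$
    \State \Return $z$
   \EndTask
   \State \textbf{if} $r$ is not $\mathsf{blocked}(\cdot)$ \textbf{then return} $r$
   \State let $r=\mathsf{blocked}(Y')$, where $Y'$ is a copy of $Y$
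   \State \textbf{if} $\await(Y'.\var{tag})=\win$ \textbf{then return} $Y$
  \EndLoop
 \EndTask
\EndProcedure
\Procedure{Leave}{$X$}
 \State $A.\Rel(X')$ for the last copy $X'$ of $X$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Three arbiters}

\paragraph{Two sides.}
Algorithm~\ref{alg:sides} is a uniform arbiter of height one. It adapts the
one-bit flag protocol \cite{Lamport}. Side~1 withdraws when it sees side~0,
while side~0 waits for the outcome on side~1. A side-0 newcomer first lets
the present side-1 requests finish.

\begin{algorithm}[t]
\caption{The two-sided arbiter. To \emph{clear} is to write $\bot$ to the
request's own $\var{Flag}$ cells. $\Rel$ clears.}
\label{alg:sides}
\small
\begin{algorithmic}[1]
\Procedure{Try}{$X$ with port $1$}
 \Task{\textbf{return task} $K$} \Comment{the loop task}
  \State \textbf{for} $\ell\in S_X$ \textbf{do} write $K$ to $\var{Wait}[\ell]$
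  \Loop
   \Task{$r\gets$ \textbf{task} $a$} \Comment{a probe}
    \State \textbf{for} $\ell\in S_X$ \textbf{do} write $a$ to $\var{Flag}[\ell][1]$
    \For{$\ell\in S_X$}
     \State $c\gets\var{Flag}[\ell][0]$
     \State \textbf{if} $c\ne\bot$ \textbf{then} clear and \Return $c$
    \EndFor
    \State \Return $\win$
   \EndTask
   \State \textbf{if} $r=\win$ \textbf{then return} $\win$
   \State \textbf{if} $\await(r)=\win$ \textbf{then return} the request of $r$
  \EndLoop
 \EndTask
\EndProcedure
\Procedure{Try}{$X$ with port $0$}
 \For{$\ell\in S_X$}
  \State $K\gets\var{Wait}[\ell]$;\ \ \textbf{if} $K\ne\bot$ \textbf{then} $\await(K)$
 \EndFor
 \Task{\textbf{return task} $c$} \Comment{a claim}
  \State \textbf{for} $\ell\in S_X$ \textbf{do} write $c$ to $\var{Flag}[\ell][0]$
  \For{$\ell\in S_X$}
   \State $a\gets\var{Flag}[\ell][1]$
   \If{$a\ne\bot$ and $\await(a)=\win$}
    \State clear and \Return the request of $a$
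   \EndIf
  \EndFor
  \State \Return $\win$
 \EndTask
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Splitting.}
Let $X$ have height $h=a+b$. Write each port as $p_X(\ell)=u_\ell v_\ell$
with $|u_\ell|=a$ and $|v_\ell|=b$. We derive two requests:
\begin{itemize}[leftmargin=1.5em]
\item $X^\downarrow$ asks for the sublocks $(\ell,u_\ell)$ with ports
$v_\ell$;
\item $X^\uparrow$ asks for the locks $\ell$ with ports $u_\ell$.
\end{itemize}
For $h\ge2$, the \emph{split arbiter} takes $b=\lfloor h/2\rfloor$. It
consists of an arbiter $B$ of height $a$ and a gate of height $b$ on the
sublocks, with
\[
 \Body(X^\downarrow)=B.\Try(X^\uparrow).
\]
$\Try(X)$ is $\Enter(X^\downarrow)$. $\Rel(X)$ is $B.\Rel(X^\uparrow)$
followed by $\textsc{Leave}(X^\downarrow)$.

If $X$ uses one port throughout, so do $X^\downarrow$ and $X^\uparrow$.
Recursive splitting down to two-sided arbiters therefore gives uniform
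arbiters of every height.

\paragraph{Coloring.}
At height one, a general request may use port $0$ on some locks and port $1$
on others. It has at most $L$ open neighbors, so it can compute a small
color and use that color as a uniform port. We use Linial's color reduction
\cite{Linial} in the asynchronous form of Balliu et al.\ \cite{BFLOR}, with
an erasure step that makes it reusable.

\begin{lemma}[Linial \cite{Linial}]\label{lem:cover}
Let $\lambda=4(L+1)^2$. For every $n$ there are $r=O(\log^*n)$, numbers
$m_0=n,m_1,\dots,m_r$ with $m_r\le\lambda^2$, and sets
$F_i(c)\subseteq[m_{i+1}]$ for $i<r$ and $c\in[m_i]$, such that no $F_i(c)$
is covered by $L$ or fewer sets $F_i(c')$ with $c'\ne c$.
\end{lemma}

This too is proved in Appendix~\ref{app:comb}. The \emph{coloring arbiter}
contains a uniform arbiter $U$ of height $\lceil\log_2\lambda^2\rceil$.
$\Try(X)$ sets $c_0$ to the identifier of $X$ and does the following for
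$i=0,\dots,r$.
\begin{enumerate}[leftmargin=2em]
\item Write $c_i$ to $\var{Col}[\ell][p_X(\ell)][i]$ for all $\ell\in S_X$.
\item If $i<r$, read $\var{Col}[\ell][1-p_X(\ell)][i]$ for all
$\ell\in S_X$. Let $c_{i+1}$ be the least element of $F_i(c_i)$ that is
outside $F_i(c')$ for every color $c'$ read.
\end{enumerate}
It then returns the outcome of $U.\Try$ on the locks $S_X$ with port $c_r$.
$\Rel(X)$ calls $U.\Rel$. Before a failing $\Try$ returns, and at the end of
$\Rel$, the request erases its color cells in decreasing order of $i$.

Recursive splitting down to coloring arbiters gives general arbiters of
every height.

\subsection{The lock}

Algorithm~\ref{alg:lock} assigns each call a \emph{class} $j$ from the
counts it sees at its ticket steps. For each class, each lock has an array
of $2^j$ slots. A call \emph{claims} a slot by trying
$\mathsf{CAS}(\bot,D)$ on the slots in order, and \emph{frees} it by writing
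$\bot$. The slot index is its $j$-bit port. Its identifier is its process
index if $N\le M$. Otherwise the identifier is its least lock together with
its slot on that lock. Thus $n\le\mu2^j$ in class $j$.

The call then passes through the gates $G_{j,h}$ of its class. Gate
$G_{j,h}$ uses a general arbiter of height $\lceil h/2\rceil$ and removes
that many bits from the ports.

Finally, the classes meet in a binary tree. Let $\var{code}(j)$ be the Elias
gamma code of $j+1$ \cite{Elias}. This code is prefix-free and has length
$2\lfloor\log_2(j+1)\rfloor+1$. Every proper prefix $y$ of a codeword has a
gate $H_y$ with a two-sided arbiter. A call of small class thus meets larger
classes only near the root, where few of their calls remain.

The bodies of all gates $G_{j,h}$ and $H_y$ return $\mathsf{ok}$, never
$\win$.

\begin{algorithm}[t]
\caption{\alg. Every request carries its descriptor $D$.}
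\label{alg:lock}
\small
\begin{algorithmic}[1]
\Procedure{Lock}{$D$} \Comment{executed by the process}
 \State \textbf{for} $\ell\in S_D$ \textbf{do} $c_\ell\gets\mathsf{FAA}(\var{Count}[\ell],1)$
 \State $j\gets\lceil\log_2(1+\max_\ell c_\ell)\rceil$
 \State \textbf{for} $\ell\in S_D$ \textbf{do} claim a slot of $\var{Slot}[\ell][j]$
 \State $X\gets$ the request for $S_D$ with these slots as ports
 \State create and drive a task that executes \Call{Climb}{$j,j,X$}
 \State free the slots
 \State \textbf{for} $\ell\in S_D$ \textbf{do} $\mathsf{FAA}(\var{Count}[\ell],-1)$
 \State \Return $D.\var{result}$
\EndProcedure
\Procedure{Climb}{$j,h,X$}
 \State \textbf{if} $h=0$ \textbf{then return} \Call{Merge}{$\var{code}(j),X$}
 \State split $X$ with $a=\lfloor h/2\rfloor$ and $b=\lceil h/2\rceil$
 \State \Return $G_{j,h}.\Enter(X^\downarrow)$, with body \Call{Climb}{$j,a,X^\uparrow$}
\EndProcedure
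\Procedure{Merge}{$z,X$}
 \State \textbf{if} $z$ is empty \textbf{then} $\run(D)$ and \Return $\mathsf{ok}$
 \State write $z=yx$, where $x$ is one bit
 \State $X_x\gets$ the request for $S_D$ with port $x$ on every lock
 \State \Return $H_y.\Enter(X_x)$, with body \Call{Merge}{$y,X$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Safety}\label{sec:safety}

No argument in this section assumes termination. Under legal use, a cell
that is written on behalf of a port has one writer at a time, so every write
takes effect.

\begin{lemma}[Gate safety]\label{lem:gate}
Suppose a gate is used legally.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Its arbiter is used legally. A copy of $X$ holds the arbiter
throughout $\Body(X)$ and, if the body returns $\win$, until
$\textsc{Leave}(X)$.
\item If $\Enter(X)$ returns, it has either executed $\Body(X)$ once and
returned its value, or skipped the body and returned a conflicting request
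$Y$. In the second case, $Y$ was open at some moment during $\Enter(X)$ and
$\Body(Y)$ has returned $\win$.
\end{enumerate}
\end{lemma}

\begin{proof}
The copies of $X$ have its ports and identifier. They are open one at a
time, and only while $X$ is open. This gives legality, and the rest of (a)
is immediate from the code. An attempt that executes the body ends the loop.
The only other exit returns $Y$ after an attempt of $Y$ has returned $\win$.
By (A2), the copy of $Y$ in that attempt conflicts with a copy of $X$ and
was open during its $\Try$.
\end{proof}

\begin{lemma}[Arbiter safety]\label{lem:arbiters}
The two-sided, split and coloring constructions are arbiters.
\end{lemma}

\begin{proof}
\emph{Two sides.}
Suppose conflicting requests hold at time $t$, and let $\ell$ be a common
lock. By legality they are on opposite sides. The winning claim $c$ and the
winning probe $a$ have kept their flags on $\ell$ set from their writes
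until $t$. The later writer therefore read the other's flag. If $a$ read
$c$, then $a$ did not win. If $c$ read $a$, then $c$ awaited $a$, received
$\win$, and did not win. This proves (A1). A request is returned only after
its flag was read on a common lock, at which time it was open, and after its
probe or claim returned $\win$. This proves (A2).

\emph{Splitting.}
Assume that the component arbiters are correct. Two open requests with the
same sublock $(\ell,u)$ and port $v$ would share the port $uv$ of $\ell$, so
the gate is used legally. By Lemma~\ref{lem:gate}(a), $X^\uparrow$ is open
only while a copy of $X^\downarrow$ holds the gate's arbiter. Two requests
with the same port $u$ of $\ell$ in $B$ conflict on the sublock $(\ell,u)$.
By (A1) for the gate's arbiter, they are not open in $B$ together. Hence $B$
is used legally.

Now (A1) follows from (A1) for $B$. A failure comes either from $B$, where
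(A2) applies, or from the second case of Lemma~\ref{lem:gate}(b). In both
cases the returned request $Y$ conflicts with $X$ and is open during
$\Try(X)$, and $B.\Try(Y^\uparrow)$ never fails. So $\Try(Y)$ never fails.

\emph{Coloring.}
We show by induction on $i$ that $\var{Col}[\ell][0][i]$ and
$\var{Col}[\ell][1][i]$ never contain the same color. For $i=0$, the
identifiers differ. Assume the claim for $i$. A request reads at most $L$
colors at level $i$ while its own color is posted, so all of them differ
from its own. By Lemma~\ref{lem:cover}, $c_{i+1}$ exists.

Suppose $X$ and $Y$ both have level $i+1$ posted on $\ell$. Because erasure
goes downward, both have kept level $i$ posted since writing it. The later
writer of level $i$ on $\ell$, say $X$, read the color $c'$ of $Y$. Then $X$
chose outside $F_i(c')$ and $Y$ chose inside it, so their new colors differ.

A request is open in $U$ only while its level $r$ is posted. Thus $U$ is
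used legally, and (A1) and (A2) carry over from $U$.
\end{proof}

The next lemma is a standard renaming argument \cite{AM}.

\begin{lemma}[Slots]\label{lem:slots}
Suppose at most $k$ calls use an array of $k$ slots at any time, where use
lasts from starting a claim until freeing the slot. Then every claim
succeeds within $k$ steps.
\end{lemma}

\begin{proof}
Number the slots from $0$. A user is at position $i$ if it holds slot $i$ or
is about to try it. We show that at most $k-i$ users are at positions $i$ or
higher. This holds for $i=0$. The count for $i+1$ grows only when a user
fails at slot $i$. The holder of that slot remains at position $i$, so the
new count is at most $k-i-1$. In particular, nobody reaches position $k$.
\end{proof}

The lemma applies to $\var{Slot}[\ell][j]$ with $k=2^j$. Indeed, among its
current users, the last to increment $\var{Count}[\ell]$ counted all the
others, and it received a value below $2^j$.

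\begin{theorem}[Safety]\label{thm:safety}
\alg is a helpable multi-lock, and all its gates are used legally.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:replay}, a call holds its slots throughout its thread's
execution. Active threads of one class therefore have distinct identifiers.

We first show that threads that are inside $\textsc{Climb}(j,h,\cdot)$
together have distinct $h$-bit ports on every common lock. For $h=j$, their
slots are distinct. If the claim holds for $h\ge1$, then $G_{j,h}$ is used
legally, as in the split arbiter. Two threads inside its body hold its
arbiter. They share no sublock, so the claim holds for $\lfloor h/2\rfloor$.
For $h=0$ there is only one port. Thus conflicting threads are never inside
$\textsc{Climb}(j,0,\cdot)$ together.

Next we show that conflicting threads are never inside
$\textsc{Merge}(z,\cdot)$ together, by induction from the leaves of the
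finite code tree. If $z=\var{code}(j)$, then by prefix-freeness this
procedure is entered only from $\textsc{Climb}(j,0,\cdot)$. If $z$ is a
proper prefix, it is entered only as the body of $H_z$. A thread that uses
port $x$ of $H_z$ is inside $\textsc{Merge}(zx,\cdot)$. By induction $H_z$
is used legally, and Lemma~\ref{lem:gate}(a) and (A1) give the claim.

For empty $z$, the claim says that conflicting $\run$ instructions are
disjoint. None of these bodies returns $\win$, so by
Lemma~\ref{lem:gate}(b) a thread that ends has executed $\run(D)$ exactly
once. By Lemma~\ref{lem:replay}(b), that instruction contains the logical
interval of $D$ and ends with $D$ done. It lies within the call.
\end{proof}

\section{Progress from local seniority}\label{sec:progress}

\subsection{Overtaking at a gate}

Fix a legally used gate of height $b$, and let $q=2^b$.

\begin{lemma}[Toll]\label{lem:toll}
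Suppose that throughout an interval $I$, the cell $\var{Post}[\ell][d]$
contains a task $K$ that has not ended. Then at most $12bq$ complete
executions of $\textsc{Pay}(\ell,\cdot)$ lie within $I$.
\end{lemma}

\begin{proof}
A counter of $\ell$ moves from $v$ to $v+1$ only after all counters of
$\ell$ have been read to be at least $v$. So any two of them always differ
by at most one.

Let $v_0$ be the value of $\var{Turn}[\ell][d]$ at the start of $I$. To
raise it from $v_0+1$ during $I$, a thread would have to read that value
during $I$, then read $K$, and then await $K$. This is impossible, so the
counter is at most $v_0+1$ throughout $I$. Every payment within $I$
therefore selects a value $v\in\{v_0-1,v_0,v_0+1\}$.

Fix $v$. Order the ports by the time at which their counters first exceed
$v$, putting last those that never do. Suppose a payment at port $i$ selects
port $j$ with value $v$. Every port before $j$ in $\pi_i$ was read above $v$
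before $j$ was read at $v$. Hence $j$ is a record of $\pi_i$.

After this payment, the counter of $j$ exceeds $v$, whether or not the
update took effect. Payments at port $i$ do not overlap, so port $i$ never
selects $(j,v)$ again. By Lemma~\ref{lem:perm}, each of the three values of
$v$ accounts for at most $4bq$ payments.
\end{proof}

\begin{lemma}[Retries]\label{lem:retries}
A loop task of the gate makes at most $13Lbq$ attempts.
\end{lemma}

\begin{proof}
Let $K$ be the loop task of $X$, and let $s$ be the time of its last write
to $\var{Post}$. By legality, its posts remain in place until it ends.

Consider an iteration that is followed by another. Its attempt was blocked
by a copy $Y'$ of some request $Y$, and the attempt of $Y'$ then ended with
a value other than $\win$. By (A2), $Y'$ did not fail. So that attempt
executed the body and released $Y'$ before the iteration ended. By (A2)
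again, $Y'$ blocks no later attempt of $X$. Since $Y$ has only one copy that
does not fail, distinct iterations yield distinct requests $Y$.

Each such $Y$ shares a lock $\ell$ with $X$ and is open at some moment after
$s$. For each $\ell$, at most $q-1$ of these requests were already open at
$s$. Each of the others opened after $s$ and completed a payment on $\ell$
before creating $Y'$, hence before $K$ ended. Lemma~\ref{lem:toll} allows at
most $12bq$ of them. The number of attempts is therefore at most
$1+L(q-1+12bq)\le13Lbq$.
\end{proof}

\subsection{Weights}

\begin{lemma}[Gate weight]\label{lem:weight}
There is an absolute constant $\gamma$ with the following property. If the
arbiter has weight at most $w_A$ and every execution of the body has weight
at most $w_B$, then $\Enter$ and \textsc{Leave} together have weight at most
\[
 \gamma L^2b\,2^b(w_A+w_B).
\]
If the arbiter has run count zero and the body has run count at most $\rho$,
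then $\Enter$ has run count at most $\gamma L^2b\,2^b\rho$.
\end{lemma}

\begin{proof}
An attempt of any request has weight $O(w_A+w_B)$, since $w_A\ge L$. Each
iteration of a loop task creates one attempt and awaits at most one. By
Lemma~\ref{lem:retries}, a loop task creates or awaits at most $26Lbq$
attempts. $\Enter$ reads $Lq$ counters, awaits at most $L$ loop tasks of the
same gate, and creates one. Loop tasks do not pay tolls at their own gate,
so the recursion stops there. Both bounds follow.
\end{proof}

We take $\gamma$ large enough to cover also the $O(L)$ cost of deriving
requests before entering a gate.

\begin{lemma}[Arbiter weight]\label{lem:arbweight}
Let $L\ge2$. The two-sided arbiter has weight $O(L^4)$. The general arbiter
of height $h$ has weight
\begin{equation}\label{eq:split}
 w(h)\le 2^h(2\gamma L^2h)^{\lceil\log_2h\rceil}\,w(1),
\end{equation}
where $w(1)=O(L\log^*n)+L^{O(\lg\lg L)}$. All these arbiters have run count
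zero.
\end{lemma}

\begin{proof}
In the two-sided arbiter, a probe has weight $O(L)$, so a claim has weight
$O(L^2)$. Consider a loop task $K$, and let $s$ be its last write to
$\var{Wait}$. A conflicting side-0 request that opens after $s$ cannot start
its claim before $K$ ends. So each retry of $K$ is caused by a side-0
request that was open at $s$, and there is at most one such request per
lock. Each causes at most one retry, because its only claim clears its flags
before failing. Thus $K$ has at most $L+1$ iterations and weight $O(L^3)$. A
side-0 $\Try$ has weight $O(L^4)$.

For a split arbiter, put $b=\lfloor h/2\rfloor$ and $a=\lceil h/2\rceil$.
Lemma~\ref{lem:weight}, with the weight of $B.\Rel$ included in $w_B$, gives
\[
 w(h)\le\gamma L^2b\,2^b\,(w(b)+w(a)).
\]
We have $\lceil\log_2a\rceil=\lceil\log_2h\rceil-1$. By induction, both
$w(b)$ and $w(a)$ are at most
$2^a(2\gamma L^2h)^{\lceil\log_2h\rceil-1}w(1)$, and~\eqref{eq:split}
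follows.

The same recurrence holds for uniform arbiters, with $O(L^4)$ in place of
$w(1)$. The arbiter $U$ inside a coloring arbiter has height $O(\lg L)$, so
its weight is $L^{O(\lg\lg L)}$. Coloring and erasure add $O(L\log^*n)$. No
arbiter contains a $\run$ instruction.
\end{proof}

\begin{theorem}[Retrospective wait-freedom for lock sets]\label{thm:main}
Let $L\ge2$. In the model of Section~\ref{sec:model}, \alg is a
deterministic helpable multi-lock for lock sets of size at most $L$. Under
every schedule, a call with seniority $\beta$ calls $\run()$ at most
\[
 \Lambda=(\beta+1)(L\lg\beta)^{O(\lg\lg\beta)}
\]
times and takes at most
\[
 \Lambda\cdot\bigl(L^{O(\lg\lg L)}+\log^*\mu\bigr)
\]
management steps. The implied constants are absolute. In particular, for
fixed $L$ and $\varepsilon>0$, the call returns within
\[
 O\bigl((\beta+1)^{1+\varepsilon}(T+\log^*\mu)\bigr)
\]
of its own steps.
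\end{theorem}

\begin{proof}
Safety is Theorem~\ref{thm:safety}. Each $c_\ell$ counts only seniors on
$\ell$, so the class $j$ satisfies $2^j\le2(\beta+1)$. Tickets and slots
cost $O(L2^j)$ steps by Lemma~\ref{lem:slots}. By Lemma~\ref{lem:replay}, it
remains to bound the weight and run count of $\textsc{Climb}(j,j,X)$.

Let $M(k)$ bound the weight of $\textsc{Merge}(z,\cdot)$ for $|z|=k$, for
calls of every class. Lemmas~\ref{lem:weight} and~\ref{lem:arbweight} give
\[
 M(k)\le2\gamma L^2\bigl(O(L^4)+M(k-1)\bigr),\qquad M(0)=O(L).
\]
The word $\var{code}(j)$ has length $m=O(\lg j)$, so
$\textsc{Climb}(j,0,\cdot)$ has weight $R(0)=L^{O(\lg j)}$. This settles the
weight for $j=0$.

For $j\ge1$, let $R(h)$ bound the weight of $\textsc{Climb}(j,h,\cdot)$, and
put
\[
 \Phi=\max\bigl\{R(0),\ (2\gamma L^2j)^{\lceil\log_2j\rceil}w(1)\bigr\}.
\]
By~\eqref{eq:split}, $w(b)\le2^b\Phi$ for $1\le b\le j$. With
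$a=\lfloor h/2\rfloor$ and $b=\lceil h/2\rceil\le a+1$,
Lemma~\ref{lem:weight} gives
\[
 R(h)\le\gamma L^2j\,2^b\bigl(2^{a+1}\Phi+R(a)\bigr).
\]
Let $t(0)=0$ and $t(h)=t(\lfloor h/2\rfloor)+1$. Induction on $h$ yields
\[
 R(h)\le2^h(3\gamma L^2j)^{t(h)}\Phi .
\]
We have $t(j)=O(\lg j)$, $j=O(\lg\beta)$ and $\log^*n=O(\log^*\mu+j)$.
Substituting these into $R(j)$ gives the management bound.

The heights of the gates $G_{j,h}$ on the call's path sum to $j$. By the
second part of Lemma~\ref{lem:weight}, the run count is at most
\[
 2^j(\gamma L^2j)^{t(j)}(2\gamma L^2)^m,
\]
where the middle factor is $1$ for $j=0$. This is of the form $\Lambda$.
Finally, for fixed $L$ we have
$(L\lg\beta)^{O(\lg\lg\beta)}=2^{O((\lg\lg\beta)^2)}
=O((\beta+1)^\varepsilon)$.
\end{proof}

A call may help a neighbor whose own seniority is enormous. It does so only
inside the gates on its own path, and this is why the neighbor's seniority
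never appears.

\subsection{A fine-grained universal construction}\label{sec:universal}

\begin{corollary}
Let a deterministic sequential object have a private state divided into $M$
components. Suppose each operation names, at invocation, at most $L$
components that include all it reads or writes. Suppose also that it is
packaged as a thunk satisfying the contract of Section~\ref{sec:model}. With
one lock per component, \alg implements the object linearizably, with the
bounds of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
In a finite execution, keep the operations whose logical intervals have
ended, and linearize each at the end of its interval. This point lies within
the call. The kept operations that name a given component have disjoint
intervals, so they access it in linearization order. An operation whose
interval is unfinished accesses it only after all of them. By idempotence,
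each kept operation acts as one run. By induction along the order, it finds
its components in the states given by the sequential execution, and so
records the correct response.
\end{proof}

For example, an $L$-word CAS is such an operation with $T=O(L)$, by the
constant-overhead idempotence transformation of \cite[Theorem~4.2]{BB}.

\section{One lock without minimum update}\label{sec:single}

For one lock, the factor $\beta^{o(1)}$ can be removed altogether.
\one (Algorithm~\ref{alg:single}) has a single \emph{server} thread that
runs thunks in rounds. Round $g$ is a task, and callers drive the rounds in
order through a word $\var{Cur}$, which initially holds round~$1$.

The server keeps one queue per class and always serves the lowest nonempty
queue. A bit mask of $O(\log N)$ bits records which queues are nonempty, so
each round has constant weight. Callers publish immutable lists of pending
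descriptors in the cells $\var{Batch}[j]$, using the double refresh of
\cite{ADT}. The server polls class $j$ once every $2^{j+1}$ rounds.
Initially all lists are empty and all stamps and $\var{Seen}$ values are
zero.

Priority for low classes appears to starve the high ones. However, a later
call of low class proves that few of its predecessors remain. A call that
waits too long can therefore move down one class, without ever identifying
the call that delayed it.

\begin{algorithm}[t]
\caption{\one. Classes range over $0,\dots,\lceil\log_2N\rceil$.}
\label{alg:single}
\small
\begin{algorithmic}[1]
\Procedure{Lock}{$D$}
 \State $c\gets\mathsf{FAA}(\var{Count},1)$
 \For{$j\gets\lceil\log_2(c+1)\rceil$ \textbf{down to} $0$} \Comment{phase $j$}
  \State claim one of the $2^j$ slots of $\var{Slot}[j]$
  \State \Call{Refresh}{$j$};\ \ \Call{Refresh}{$j$}
  \State \textbf{repeat} $11\cdot2^j$ \textbf{times} \textsc{Advance}
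  \State free the slot
  \State \textbf{if} $D.\var{done}$ \textbf{then break}
 \EndFor
 \State $\mathsf{FAA}(\var{Count},-1)$;\ \ \Return $D.\var{result}$
\EndProcedure
\Procedure{Refresh}{$j$}
 \State $(B,\sigma)\gets\var{Batch}[j]$
 \State scan $\var{Slot}[j]$ and list in $B'$ the descriptors found not done
 \State $\mathsf{CAS}(\var{Batch}[j],(B,\sigma),(B',\sigma+1))$
\EndProcedure
\Procedure{Advance}{}
 \State $(g,K)\gets\var{Cur}$;\ \ drive $K$
 \State $K'\gets$ a fresh task for \Call{Round}{$g+1$}
 \State $\mathsf{CAS}(\var{Cur},(g,K),(g+1,K'))$
\EndProcedure
\Procedure{Round}{$g$} \Comment{server thread}
 \State $i\gets$ the number of trailing zero bits of $g$
 \If{$i$ is a class and $\var{Queue}[i]$ is empty}
  \State $(B,\sigma)\gets\var{Batch}[i]$
  \If{$\sigma\ne\var{Seen}[i]$} \Comment{adopt $B$}
   \State $\var{Queue}[i]\gets B$;\ \ $\var{Seen}[i]\gets\sigma$
  \EndIf
 \EndIf
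 \If{some queue is nonempty}
  \State remove the head $x$ of the lowest such queue;\ \ $\run(x)$
 \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

A call is \emph{registered} between its two FAA steps. Its \emph{initial
class} is the index of its first phase. A call $D$ is \emph{$i$-eligible}
once some call of initial class at most $i$ has taken its ticket at or after
$D$'s ticket step. That call, which may be $D$ itself, is a \emph{witness}.

\begin{lemma}[Eligibility]\label{lem:eligible}
At any time, at most $2^i$ registered calls are $i$-eligible.
\end{lemma}

\begin{proof}
Let $Z$ be the latest call so far with initial class at most $i$. Every
other registered $i$-eligible call was registered at $Z$'s ticket step. The
FAA of $Z$ counted all of them and returned at most $2^i-1$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Every call in phase $j$ is $j$-eligible. If a call is not done after its
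last \textsc{Advance} of phase $j$, then $j\ge1$ and the call is
$(j-1)$-eligible.
\end{lemma}

\begin{proof}
We use induction on time. A call is its own witness in its first phase, and
the second assertion gives the first for each later phase. So assume that
the first assertion holds up to the end $e$ of $D$'s last \textsc{Advance}
in phase $j$. By Lemmas~\ref{lem:slots} and~\ref{lem:eligible}, no claim has
run out of slots.

Suppose that at $e$ the call $D$ is not done and is not $i$-eligible for any
$i<j$. Let $s$ be the end of its second refresh in this phase. After each
\textsc{Advance}, $\var{Cur}$ is beyond the round that was read. Hence at
least $11\cdot2^j-1\ge10\cdot2^j$ consecutive rounds lie within $[s,e]$. We
consider only these rounds and show that one of them runs $D$.

\emph{Lower classes.}
Fix $i<j$. A call that occupies a class-$i$ slot during $[s,e]$ has a
witness, and that witness took its ticket before $D$ did. So the call was
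already registered and $i$-eligible at $s$. By Lemma~\ref{lem:eligible},
there are at most $2^i$ such calls.

Let $B_1,B_2,\dots$ be the lists adopted into $\var{Queue}[i]$ during our
rounds. The stamp of $B_{k+2}$ exceeds that of $B_k$ by at least two. So the
refresh that built $B_{k+2}$ began after the server read $B_k$. This has two
consequences. First, $B_3,B_4,\dots$ contain only the at most $2^i$ calls
just counted. Second, a member of $B_k$ is done before the server reads
$B_{k+1}$, so it is absent from $B_{k+3}$ and all later lists.

The initial queue, $B_1$ and $B_2$ each have at most $2^i$ entries, and the
later lists have at most $3\cdot2^i$ entries in total. Thus at most
$6\cdot2^i$ rounds serve class $i$. Summing over $i<j$, fewer than
$6\cdot2^j$ rounds serve a class below $j$. Call these rounds \emph{low}.

\emph{Class $j$.}
Let $\sigma$ be the stamp read by $D$'s first refresh. At $s$ the stamp is
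at least $\sigma+2$. Any list with such a stamp was collected after $D$
claimed its slot. Hence $\var{Batch}[j]$ contains $D$ throughout $[s,e]$.

Whenever $\var{Queue}[j]$ is nonempty, a round that is not low serves it. So
after at most $2^j$ rounds that are not low, some round begins with this
queue empty. Fewer than $2^{j+1}$ further rounds pass before one polls class
$j$. That round reads a list containing $D$. The list was not adopted
earlier, since otherwise $D$ would have been run before the queue emptied.
So it is adopted now, and $D$ is run within $2^j$ rounds that are not low.

Altogether $D$ is run within $(6+1+2+1)2^j$ rounds. This contradicts the
assumption that $D$ is not done at $e$.
\end{proof}

\begin{theorem}[One lock]\label{thm:single}
In the model of Section~\ref{sec:model}, \one is a deterministic helpable
lock. Under every schedule, a call with seniority $\beta$ takes $O(\beta+1)$
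management steps and $O((\beta+1)(T+1))$ steps in total.
\end{theorem}

\begin{proof}
A round is placed in $\var{Cur}$ only after the preceding round has ended,
so the rounds form one sequential thread. The first instruction $\run(D)$
contains the logical interval of $D$, and any later one has no effect.
Logical intervals are therefore disjoint. A descriptor is published only
during its call, and by Lemma~\ref{lem:descent} it is done by the end of
phase $0$ at the latest. So Definition~\ref{def:lock} holds.

By Lemmas~\ref{lem:replay} and~\ref{lem:slots}, phase $j$ takes $O(2^j)$
management steps and calls $\run()$ at most $11\cdot2^j$ times. The initial
class $j_0$ satisfies $2^{j_0}\le2(\beta+1)$, and the phase costs form a
geometric series.
\end{proof}

\section{Tightness and limitations}\label{sec:scope}

\begin{proposition}[Sequential work]\label{prop:lower}
Suppose every finished run of a thunk has at least $\theta\ge2$ steps, and
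let $0\le b<N$. Every helpable lock has an execution in which a call with
seniority at most $b$ takes at least $(b+1)(\theta-1)$ steps.
\end{proposition}

\begin{proof}
Start $b+1$ calls on one lock. In each round, let every call that has not
returned take one step. If some call never returns, we are finished.
Otherwise, each logical interval contains a finished run by one process, so
its ends are at least $\theta-1$ rounds apart. The intervals are disjoint.
The last one therefore ends after at least $(b+1)(\theta-1)$ full rounds,
and its caller took a step in each of them.
\end{proof}

Thus, for $\theta=\Theta(T)$, Theorem~\ref{thm:single} is optimal up to a
constant factor. For fixed $L$, the term in $T$ of Theorem~\ref{thm:main} is
optimal up to a factor $\beta^{o(1)}$.

\paragraph{Interface.}
A call declares all its locks at invocation. We do not treat nesting, aborts
or first-come-first-served order. Seniority is measured once per lock, so a
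call that arrives between the first and last ticket steps of $D$ can become
a senior of $D$.

\paragraph{Memory.}
Both algorithms use more resident memory than the three objects of
\textsc{SeniorLock}. \one has $O(N)$ resident words, in addition to its
lists and logs. \alg has cells for every lock, class and recursive
component, and we make no adaptive space claim. Reclamation and counter
wraparound are outside our model.

\paragraph{Primitives and tables.}
We need FAA with both signs, and we do not obtain these bounds from CAS
alone. The permutations and set families are fixed tables that can be found
by exhaustive search. Our bounds count shared-memory steps and do not
include that search.

\paragraph{Remaining factors.}
The bound for \alg is not polynomial in $L$. We do not know whether it can
be made so, whether the factor $\beta^{o(1)}$ can be removed for $L\ge2$, or
whether some dependence on $\mu$ is necessary with these primitives.

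\section{Comparison and related work}\label{sec:related}

The closest work is Che's \textsc{SeniorLock} \cite{Che}, from which we take
seniority and the retrospective viewpoint. It builds on the generalized CAS
construction of Hadzilacos, Thiessen and Toueg, which has the analogous
bound for atomic state transitions \cite{HTT}. Both concern one lock or
object and use an instruction that compares by order. Che proves a space
lower bound for simulating that instruction from conditional primitives.
Theorem~\ref{thm:single} does not conflict with it, since \one neither
simulates the instruction nor uses constant space.

Ben-David and Blelloch introduced randomized wait-free locks on lock sets,
including the idea of helping existing competitors before competing
\cite{BB}. They leave adaptive schedulers open. For fixed $L$,
Theorem~\ref{thm:main} replaces their expected $O(\kappa^3T)$ by a
worst-case $O(\kappa^{1+\varepsilon}(T+\log^*\mu))$ against every scheduler,
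and here $\kappa$ need only bound the contention on the caller's locks.
Their bound is polynomial in $L$ and has no $\log^*$ term, so it remains
better in some ranges. Aeini et al.\ give further randomized wait-free locks
\cite{Aeini}.

Attiya and Dagan used deterministic symmetry breaking to shorten helping
chains for lock-free operations on two locations \cite{AD}. Afek, Merritt,
Taubenfeld and Touitou extended this to wait-free operations on a constant
number of locations, with step complexity governed by the contention within
distance $O(\log^*N)$ \cite{AMTT}. Our bound depends on the caller's own
locks only. Short waiting chains are also a theme of work on dining
philosophers \cite{SP,AS}, which bounds response time for blocking
algorithms on a given conflict graph.

Several components are borrowed. Helping in turn goes back to Herlihy
\cite{Herlihy}, the permutations to Anderson and Woll \cite{AW}, the
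coloring to Linial and Balliu et al.\ \cite{Linial,BFLOR}, and logged replay
to Ben-David, Blelloch and Wei \cite{BBW}. What we add is the recursive
arbiter, the toll that keeps its cost nearly linear, and the descent rule of
\one.

\section{Conclusion}

A deterministic call that takes a bounded number of declared locks can be
charged nearly linearly for the seniors on those locks, with a $\log^*$ term
for symmetry breaking. Neither later arrivals nor contention elsewhere enter
its bound. On one lock, the optimal linear bound needs no minimum
instruction. Whether an exactly linear bound is possible for two locks
remains open.

\appendix

\section{Replay details}\label{app:replay}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
A task record contains its code, its arguments and the head of a linked log.
Each driver keeps a private cursor into the log. To \emph{agree} on a
proposal, it creates a node containing the proposal and tries to append the
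node at its cursor by a CAS from $\bot$. It then advances the cursor and
adopts the value it finds there. This takes $O(1)$ steps.

A driver executes the code from the start, as follows.
\begin{itemize}[leftmargin=1.5em]
\item For a read, it reads the cell and agrees on the value and stamp.
\item For an update, it applies CAS from the agreed pair $(v,\sigma)$ to
$(v',\sigma+1)$ and ignores the outcome.
\item For an allocation, it builds the record privately and agrees on its
address. If the record is a subtask, it then drives the agreed subtask.
\item For $\await(K)$, it drives $K$.
\item For $\run(D)$, it calls $D.\run()$.
\end{itemize}
The code is deterministic. By induction on time, all drivers of a task
follow prefixes of one instruction sequence and obtain the same responses.

Place a read at the physical read whose proposal was adopted, and an
allocation at the successful append. Place an update at the first CAS
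performed for it. An $\await$ completes when the first driver returns from
the nested drive, and a $\run$ instruction is placed as in (b). Invocations,
responses and the ends of tasks are placed when the first driver passes
them. A read that has not yet been agreed is omitted; no later instruction
of its task has been reached.

Each of these events is performed by a driver that has left the preceding
instruction. No driver leaves an instruction before its event. So program
order is respected, and an $\await$ completes only after the awaited task
has ended.

It remains to check that repeated updates are harmless. The expected stamp
$\sigma$ was read before the first CAS for the update. After that CAS, the
cell's stamp exceeds $\sigma$, whether or not the CAS succeeded. Stamps only
increase, also under direct CAS by processes. So every later CAS for the
same instruction fails. Cells therefore change exactly as in the thread
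execution, and every placed read returns the current contents. This proves
(a) and (b).

A driver spends $O(1)$ management steps per instruction or record word, and
it recurses exactly into the created and awaited tasks. This is the
recursion that defines weight and run count, which proves (c).
\end{proof}

\section{Combinatorial details}\label{app:comb}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Fix a total order and choose the $q$ permutations independently and
uniformly. In one permutation, the $k$th entry is a record with probability
$1/k$, independently for different $k$. So the total number $Z$ of records
satisfies
\[
 \mathbb E\,2^Z=\Bigl(\prod_{k=1}^q(1+1/k)\Bigr)^q=(q+1)^q.
\]
Since $q+1\le2^{2b}$, Markov's inequality gives
$\Pr[Z>4bq]\le(q+1)^{-q}$. There are $q!<(q+1)^q$ total orders, so some
choice works for all of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
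While $m_i>\lambda^2$, set $m_{i+1}=\lfloor\lambda\ln m_i\rfloor$. This is
at least $3(L+1)^2\ln m_i$. Put each element into each set $F_i(c)$
independently with probability $1/(L+1)$. Given one set and $L$ others, an
element lies in the first and in none of the others with probability at
least $1/(e(L+1))$. The probability that some set is covered by $L$ others
is therefore at most
\[
 m_i^{L+1}\exp\Bigl(-\frac{m_{i+1}}{e(L+1)}\Bigr)
 \le m_i^{(L+1)(1-3/e)}<1 .
\]
As $m_i>L$, this also excludes covers by fewer sets. If
$\ln m_i\le\lambda$, then $m_{i+1}\le\lambda^2$. Otherwise
$m_{i+1}\le\ln^2m_i$, which can happen only $O(\log^*n)$ times.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aeini} Aeini et al. Work on randomized wait-free locks, 2026, as
cited in \cite{Che}.
\bibitem{ADT} Y. Afek, D. Dauber, and D. Touitou. Wait-free made fast.
STOC, 1995.
\bibitem{AMTT} Y. Afek, M. Merritt, G. Taubenfeld, and D. Touitou.
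Disentangling multi-object operations. PODC, 1997.
\bibitem{AM} J. H. Anderson and M. Moir. Using local-spin $k$-exclusion
algorithms to improve wait-free object implementations. \emph{Distributed
Computing} 11, 1997.
\bibitem{AW} R. J. Anderson and H. Woll. Algorithms for the certified
Write-All problem. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{AD} H. Attiya and E. Dagan. Improved implementations of binary
universal operations. \emph{J. ACM} 48, 2001.
\bibitem{AS} B. Awerbuch and M. Saks. A dining philosophers algorithm with
polynomial response time. FOCS, 1990.
\bibitem{BFLOR} A. Balliu, P. Fraigniaud, P. Lambein-Monette, D. Olivetti,
and M. Rabie. Asynchronous fault-tolerant distributed proper coloring of
graphs. arXiv:2408.10971, 2024.
\bibitem{Barnes} G. Barnes. A method for implementing lock-free shared-data
structures. SPAA, 1993.
\bibitem{BB} N. Ben-David and G. E. Blelloch. Fast and fair randomized
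wait-free locks. PODC, 2022. arXiv:2108.04520.
\bibitem{BBW} N. Ben-David, G. E. Blelloch, and Y. Wei. Lock-free locks
revisited. PPoPP, 2022.
\bibitem{Che} T. Che. Wait-free locks should not fear later arrivals.
arXiv:2607.16571, 2026.
\bibitem{Elias} P. Elias. Universal codeword sets and representations of
the integers. \emph{IEEE Trans. Inf. Theory} 21, 1975.
\bibitem{vEB} P. van Emde Boas. Preserving order in a forest in less than
logarithmic time. FOCS, 1975.
\bibitem{HTT} V. Hadzilacos, M. Thiessen, and S. Toueg. Generalized
compare-and-swap and space-efficient universal constructions for the
infinite-arrival model. arXiv:2605.19237, 2026.
\bibitem{Herlihy} M. Herlihy. Wait-free synchronization. \emph{ACM TOPLAS}
13, 1991.
\bibitem{Lamport} L. Lamport. The mutual exclusion problem, part II.
\emph{J. ACM} 33, 1986.
\bibitem{Linial} N. Linial. Locality in distributed graph algorithms.
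\emph{SIAM J. Comput.} 21, 1992.
\bibitem{SP} E. Styer and G. L. Peterson. Improved algorithms for
distributed resource allocation. PODC, 1988.
\bibitem{TSP} J. Turek, D. Shasha, and S. Prakash. Locking without
blocking: making lock based concurrent data structure algorithms
nonblocking. PODS, 1992.
\end{thebibliography}

\end{document}
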